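# A Forbidden Band of Scaling Parameters for Conjugate Gradient Algorithms Closest to the Self-Scaling Memoryless BFGS Method with Powell Restarts and Wolfe Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract** Andrei's algorithm CGSSML combines the Dai-Kou conjugate gradient direction with truncation and Powell's restart. We study how freely its scaling parameter can be chosen. We consider functions that are bounded below and have a Lipschitz gradient, runs with bounded iterates, and the standard or the improved Wolfe line search. A restart at non-descent directions is added, so that the algorithm is defined for every scaling. We find an explicit band of parameters with two properties. A continuous scaling rule that avoids the band gives $\liminf\|g_k\|=0$. A rule that enters its interior at a single point fails, in every dimension $n\ge3$, on a $C^\infty$ function with bounded level sets, although all directions are descent directions and no restart occurs. Rules that only touch the boundary are not decided. For a constant Hager-Zhang parameter $\theta$ and $n\ge 3$, convergence is guaranteed if and only if $\theta\ge5/36$ or $\theta\le-5/16$, whereas the classical sufficient condition is $\theta>1/4$. Andrei's trace scaling and his switching scaling based on the Byrd-Nocedal measure converge in two variables. In three variables they fail on a polynomial, with a constant stepsize that satisfies the Wolfe conditions for all choices of the constants. This disproves the trace case of his convergence theorem for general functions.

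**Keywords** Unconstrained optimization · Conjugate gradient · Self-scaling · Powell restart · Wolfe line search · Counterexample

**Mathematics Subject Classification** 49M37 · 90C30

## 1 Introduction

Several of the most successful conjugate gradient algorithms come from the self-scaling memoryless BFGS method of Perry [1] and Shanno [2]. Dai and Kou [3] projected its direction onto the set of conjugate gradient directions and obtained a family with one scaling parameter $\tau_k$. The same family can be described by the parameter $t_k$ of Dai and Liao [4], or by the dimensionless parameter $\theta_k$ of Hager and Zhang [5, 6]. The CG-DESCENT formula has $\theta_k=2$, and the CGOPT formula has $\theta_k=1$.

Andrei [7] proposed to choose $\tau_k$ from the determinant of the memoryless BFGS matrix, from its trace, or from the measure function of Byrd and Nocedal [8]. His algorithm, CGSSML, also uses truncation and the restart test of Powell [9]. Theorem 4.2 of [7] asserts that all three choices are globally convergent on general functions when the iterates are bounded. The report ends by suggesting further ways of choosing the scaling. This raises the question of how far such a theorem can extend.

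The known positive results give sufficient conditions. Hager and Zhang [6] obtain sufficient descent for $\theta_k\ge\bar\theta>1/4$, and this remains the standard condition in recent work [10]. Dai and Kou [3] obtain descent for positive scalings. Babaie-Kafaki and Ghanbari [11] give a two-parameter descent family by an eigenvalue analysis. Convergence on nonconvex functions is usually derived from sufficient descent and Property (*) of Gilbert and Nocedal [12]. Dai et al. [13] showed that descent can replace sufficient descent under the strong Wolfe conditions.

The classical counterexamples do not answer our question. Powell's cycles [14] need negative conjugate gradient parameters, which truncation removes. The example with nonnegative parameters in [13] has unbounded level sets, and the recent example of Diao [15] has unbounded iterates. Lucambio Pérez and Prudente [16] obtain failure with descent directions, standard Wolfe steps and a compact level set, but for the Fletcher-Reeves and Dai-Yuan methods with two objectives.

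In this paper we find an explicit band in the plane of $(c_k,\theta_k)$, where $c_k$ is the squared cosine of the angle between the step and the gradient change. Under the standard assumptions, every bounded run whose gradients stay away from zero must accumulate in this band. Conversely, each interior point of the band produces such a run in three variables. Powell's test is usually viewed as a device for efficiency, but here it lowers the threshold $1/4$ to the sharp value $5/36$. Every positive scaling lies outside the band. The trace scaling enters its interior when $c_k<4/29$.

Section 2 states the algorithm. Section 3 defines the band and proves descent above it. Section 4 contains the convergence analysis. Section 5 constructs the counterexamples and compares the scaling rules. All statements concern exact arithmetic.

## 2 The Dai-Kou Family with Truncation and Powell's Restart

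We minimize $f:\mathbb R^n\to\mathbb R$, $n\ge2$, under the assumption used in [7].

**Assumption 2.1** The function $f$ is bounded below, and $\nabla f$ is Lipschitz continuous with constant $L$.

Let $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For $0<\rho<\sigma<1$, the standard Wolfe conditions are

$$f_{k+1}\le f_k+\rho g_k^Ts_k,\tag{1}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2}$$

The improved Wolfe line search [3], in the form given in [7], replaces (1) by the weaker condition

$$f_{k+1}\le f_k+\min\{\varepsilon|g_k^Td_k|,\ \rho g_k^Ts_k+\eta_k\},\tag{3}$$

where $\varepsilon>0$, $\eta_k>0$ and $\sum\eta_k<\infty$. The Dai-Kou parameter and its truncation, with $0\le\eta<1$, are

$$\beta_k(\tau_k)=\frac{g_{k+1}^Ty_k-t_k\,g_{k+1}^Ts_k}{y_k^Td_k},\qquad t_k=\tau_k+\frac{\|y_k\|^2}{y_k^Ts_k}-\frac{y_k^Ts_k}{\|s_k\|^2},\tag{4}$$

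$$\beta_k^+=\max\left\{\beta_k(\tau_k),\ \eta\frac{g_{k+1}^Td_k}{\|d_k\|^2}\right\}.\tag{5}$$

One variant in [7] also includes $0$ in this maximum. All our results hold for both versions. Powell's test restarts the algorithm unless

$$|g_{k+1}^Tg_k|\le\tfrac15\|g_{k+1}\|^2,\quad\text{equivalently}\quad \tfrac45\|g_{k+1}\|^2\le g_{k+1}^Ty_k\le\tfrac65\|g_{k+1}\|^2.\tag{6}$$

**Algorithm CGSSML (with arbitrary scaling)**

1. Given $x_0$, put $d_0=-g_0$ and $k=0$.
2. If $g_k=0$, stop.
3. Take any $\alpha_k>0$ satisfying (2) and either (1) or (3), and form $x_{k+1}$.
4. Select a real number $\tau_k$ and put $d_{k+1}=-g_{k+1}+\beta_k^+d_k$.
5. If (6) fails, replace $d_{k+1}$ by $-g_{k+1}$.
6. If $g_{k+1}^Td_{k+1}\ge0$, replace $d_{k+1}$ by $-g_{k+1}$.
7. Increase $k$ and return to step 2.

Step 6 is not in [7]. We add it so that the algorithm is defined for every scaling. It never acts for scalings above the band, nor in our counterexamples. We consider only infinite runs.

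Put $u_k=d_k/\|d_k\|$ and $p_k=-g_k^Tu_k>0$. By (2), $y_k^Tu_k\ge(1-\sigma)p_k>0$. Define

$$h_k=\frac{y_k^Ts_k}{\|s_k\|^2},\qquad c_k=\frac{(y_k^Ts_k)^2}{\|y_k\|^2\|s_k\|^2},\qquad \theta_k=\frac{c_kt_k}{h_k}=1-c_k+\frac{c_k\tau_k}{h_k}.\tag{7}$$

We call iteration $k$ *regular* if $\beta_k^+=\beta_k(\tau_k)$ and neither step 5 nor step 6 acts. In that case

$$d_{k+1}=-g_{k+1}+B_ku_k,\qquad B_k=\frac{g_{k+1}^Ty_k}{y_k^Tu_k}-\theta_k\|y_k\|^2\frac{g_{k+1}^Tu_k}{(y_k^Tu_k)^2}.\tag{8}$$

For fixed $n$, the spectrum of the memoryless BFGS matrix depends only on $\tau_k$, $h_k$ and $c_k$ [7, Section 3]. A scaling derived from this spectrum therefore has the form $\tau_k=\tau(h_k,c_k)$. We call such a function a *rule*. The determinant, trace and Byrd-Nocedal rules of [7, (27), (34), (40)] are

$$\tau^{DE}=h,\qquad \tau^{TR}=\Big(2-\frac1c\Big)h,\qquad \tau^{BN}=\frac{n-2+1/c}{n-1}.$$

The first gives $\theta=1$ and the second gives $\theta=c$. The switching rule $\tau^{FI}$ of [7, (41)] equals $\tau^{TR}$ when the determinant $(\tau^{TR})^{1-n}/h$ is defined and at most $1$. Otherwise it equals $\tau^{BN}$.

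**Proposition 2.1** *(a) If iteration $k$ is not regular, then $p_{k+1}\ge(1-\eta)\|g_{k+1}\|$.*

*(b) Suppose that $g_{k+1}\neq0$, $g_{k+1}^Tu_k=0$ and (6) holds. Then iteration $k$ is regular, $d_{k+1}$ does not depend on $\tau_k$, and*

$$0<p_{k+1}\le\tfrac54p_k,\qquad \|u_{k+1}-u_k\|\le\frac{5p_k}{4\|g_{k+1}\|}.$$

**Proof** In case (a), $d_{k+1}=-(I-\eta'u_ku_k^T)g_{k+1}$ with $\eta'\in\{0,\eta\}$. The eigenvalues of this matrix lie in $[1-\eta,1]$, which gives the bound.

In case (b), $B_k=g_{k+1}^Ty_k/p_k\ge4\|g_{k+1}\|^2/(5p_k)>0$. The direction (8) has $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2$ and $\|d_{k+1}\|\ge B_k$. Its angle with $u_k$ has tangent $\|g_{k+1}\|/B_k$. ■

## 3 The Forbidden Band and the Descent Property

For $0<c\le1$ define

$$\theta_-(c)=-\frac{5+3c+\sqrt{(1-c)(25-9c)}}{32},$$

$$\theta_+(c)=\begin{cases}\dfrac{5+7c+\sqrt{(1-c)(25-49c)}}{72},&c\le\frac12,\\[2mm] \dfrac{1-c}{4},&c\ge\frac12.\end{cases}$$

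The *forbidden band* is

$$\mathcal B=\{(c,\theta):0<c\le1,\ \theta_-(c)\le\theta\le\theta_+(c)\}\setminus\{(1,0)\}.$$

Its interior is given by $0<c<1$ and $\theta_-(c)<\theta<\theta_+(c)$. The two square roots are smaller than $5-3c$ and $5-7c$, respectively. Hence

$$-\tfrac5{16}<\theta_-(c),\qquad \theta_+(c)<\tfrac5{36},\tag{9}$$

and both bounds are approached as $c\to0$.

**Proposition 3.1** *Let $0<c\le1$. The system*

$$(w+\theta)^2\le(1-c)w,\qquad 5|\theta|\le w+c\tag{10}$$

*has a solution $w\ge0$ if and only if $\theta_-(c)\le\theta\le\theta_+(c)$. If $(c,\theta)$ is interior to $\mathcal B$, both inequalities are strict on an open interval of positive $w$. Moreover, $\theta<1-c$ throughout $\mathcal B$.*

**Proof** For $c=1$ the system gives $w=-\theta$ and $-1/4\le\theta\le0$, as claimed. Let $c<1$. The solutions $(w,\theta)$ form a convex set, so the admissible $\theta$ form an interval. With $m=\sqrt{1-c}$ and $z=\sqrt w$, the system reads

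$$-mz-z^2\le\theta\le mz-z^2,\qquad |\theta|\le(z^2+c)/5.$$

A solution must have $mz-z^2\ge-(z^2+c)/5$, that is, $z\le z_-=(5m+\sqrt{25-9c})/8$. Thus $\theta\ge-(z_-^2+c)/5=\theta_-(c)$, and equality is attained at $z=z_-$.

The largest admissible $\theta$ is the maximum over $z\ge0$ of $\min\{mz-z^2,(z^2+c)/5\}$, which is positive. The first function has its maximum $(1-c)/4$ at $z=m/2$. At this point it does not exceed the second function exactly when $c\ge1/2$. If $c<1/2$, the maximum of the minimum occurs at the larger crossing point $z_+=(5m+\sqrt{25-49c})/12$, because the second function is increasing. Its value is $(z_+^2+c)/5=\theta_+(c)$.

The point $(w,\theta)=((1-c)/2,0)$ satisfies both inequalities strictly. So do its proper convex combinations with the two extreme solutions, which proves the second assertion. The last one follows from $\theta_+(c)\le(1-c)/4$ and the exclusion of $(1,0)$. ■

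The next proposition explains how (10) arises.

**Proposition 3.2** *Let $\|u\|=1$, $g^Tu=y^Tu>0$ and $|g^Ty-\|g\|^2|\le\|g\|^2/5$. Put*

$$c=\frac{(y^Tu)^2}{\|y\|^2},\qquad\theta=\frac{g^Ty-\|g\|^2}{\|y\|^2}.$$

*Then $\theta_-(c)\le\theta\le\theta_+(c)$. If also $g\ne y$, then $(c,\theta)\in\mathcal B$.*

**Proof** Scale $g$ and $y$ so that $\|y\|=1$, and put $w=\|g\|^2-c$. The components of $g$ and $y$ orthogonal to $u$ have squared norms $w$ and $1-c$, and inner product $w+\theta$. The Cauchy-Schwarz inequality and the hypothesis give (10). If $(c,\theta)=(1,0)$, then $w=0$ and $g=y=u$. ■

**Theorem 3.1** *Suppose that $d_k$ is a descent direction, (2) holds, $g_{k+1}\ne0$ and $\theta_k>\theta_+(c_k)$. Then steps 4 and 5 produce a descent direction, so step 6 does not act.*

**Proof** If the truncation or step 5 acts, the calculation in Proposition 2.1(a) gives descent. Otherwise (6) and (8) hold. Write $g=g_{k+1}$, $y=y_k$ and $r=g^Tu_k/y^Tu_k$. Since $y^Tu_k=g^Tu_k+p_k>0$, we have $r<1$. By (8),

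$$g^Td_{k+1}=-\|g\|^2+r\,g^Ty-\theta_kr^2\|y\|^2.$$

Suppose that this is nonnegative. Since $\theta_k>0$ and $g^Ty>0$, we get $r>0$. The vector $\hat g=g/r$ satisfies $\hat g^Tu_k=y^Tu_k$. By (6) and $r<1$,

$$0<\theta_k\|y\|^2\le\hat g^Ty-\|\hat g\|^2=\frac{r\,g^Ty-\|g\|^2}{r^2}\le\frac{\|\hat g\|^2}{5}.$$

Proposition 3.2, applied to $\hat g$, gives $\theta_k\le\theta_+(c_k)$, a contradiction. ■

## 4 Line Search and Convergence Analysis

We use Zoutendijk's argument [17] and the observation of Gilbert and Nocedal [12] that long steps in slowly changing directions leave every bounded set. Powell's test supplies the long steps. We need neither sufficient descent nor any bound on $\tau_k$.

**Theorem 4.1** *Let Assumption 2.1 hold. Consider a run of CGSSML with arbitrary real scalings and bounded iterates. If $\liminf\|g_k\|>0$, then a subsequence of $(h_k,c_k,\theta_k)$ converges to a point $(h,c,\theta)$ with $h>0$ and $(c,\theta)\in\mathcal B$.*

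**Proof** The gradients are bounded, and $\|g_k\|\ge\gamma>0$ for all $k$. From (2), $L\|s_k\|\ge(1-\sigma)p_k$. Either (1) or (3) then gives

$$f_k-f_{k+1}+\eta_k\ge\rho p_k\|s_k\|\ge\rho(1-\sigma)p_k^2/L.$$

Summation shows that $p_k\to0$. By Proposition 2.1(a), all sufficiently late iterations are regular. For these, (6) gives

$$L\|s_k\|\ge\|y_k\|\ge\tfrac45\gamma.\tag{11}$$

If $B_k\to+\infty$, then $u_{k+1}-u_k\to0$ by (8). For any fixed $m$ and all large $k$ we would then have $u_k^T(x_{k+m}-x_k)\ge2m\gamma/(5L)$. For large $m$ this contradicts the boundedness of the iterates. Also, $B_k\ge\eta g_{k+1}^Tu_k$ is bounded below. Hence $B_k$ has a bounded subsequence.

Take any such subsequence, and refine it so that

$$B_k\to B,\quad u_k\to u,\quad g_k\to g^-,\quad g_{k+1}\to g,\quad\|s_k\|\to\ell>0.$$

Put $y=g-g^-$ and $a=g^Tu$. Since $p_k\to0$, we have $y^Tu=a$, and (2) gives $a\ge0$. Along the subsequence $d_{k+1}$ is bounded, so $g_{k+1}^Td_{k+1}=-p_{k+1}\|d_{k+1}\|\to0$. Therefore

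$$Ba=\|g\|^2,\qquad\text{and in particular }a>0.\tag{12}$$

Solving the formula for $B_k$ in (8) for $\theta_k$, and passing to the limit, we obtain

$$h_k\to\frac a\ell,\qquad c_k\to c=\frac{a^2}{\|y\|^2},\qquad\theta_k\to\theta=\frac{g^Ty-\|g\|^2}{\|y\|^2}.\tag{13}$$

Inequality (6) holds in the limit, and $g-y=g^-\ne0$. Proposition 3.2 completes the proof. ■

**Corollary 4.1** *Let Assumption 2.1 hold. A run of CGSSML with bounded iterates satisfies $\liminf\|g_k\|=0$ in each of the following cases.*

*(a) The scaling is given by a continuous rule on $(0,\infty)\times(0,1]$ whose pairs $(c,\theta)$ never lie in $\mathcal B$.*

*(b) $\tau_k\ge0$ for all $k$.*

*(c) $\theta_k\notin(-5/16,5/36)$ for all $k$.*

*(d) The steps also satisfy $g_{k+1}^Td_k\le\sigma'|g_k^Td_k|$ for some constant $\sigma'$.*

*(e) The function $f$ is convex.*

**Proof** Suppose not, and apply Theorem 4.1 and its proof. Case (a) is immediate. In case (b), (7) gives $\theta\ge1-c$, contrary to Proposition 3.1. Case (c) contradicts (9). In case (d), $a=0$, contrary to (12).

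In case (e) we use the inequality $f_{k+1}\ge f_k+g_k^Ts_k+\|y_k\|^2/(2L)$ for convex functions with $L$-Lipschitz gradient [18, Theorem 2.1.5]. It gives $\|y_k\|^2/(2L)\le\eta_k+p_k\|s_k\|\to0$, contrary to (11). ■

Case (d) is in the spirit of [13]. Case (b) covers $\tau^{DE}$, $\tau^{BN}$ and every other positive scaling. The trace rule is not covered. Substituting $\theta=c$ in the formula for $\theta_+$ shows that

$$\theta_-(c)<c<\theta_+(c)\iff 0<c<4/29.\tag{14}$$

In two variables, however, Powell's test prevents this part of the band from causing failure.

**Theorem 4.2** *Let $n=2$ and let Assumption 2.1 hold. Every run of CGSSML with $\tau^{TR}$ or $\tau^{FI}$ and bounded iterates satisfies $\liminf\|g_k\|=0$.*

**Proof** Suppose not. As above, $p_k\to0$ and all late iterations are regular. Since $\|g_k\|$ is bounded and positive, $\liminf\|g_{k+1}\|/\|g_k\|\le1$. Choose a subsequence on which $u_k\to u$, $u_{k+1}\to v$, $g_k\to g^-$ and $g_{k+1}\to g$, with $0<\|g\|\le\|g^-\|$.

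We have $g^-\perp u$ and $g\perp v$. In the plane this implies $|g^Tg^-|=\|g\|\|g^-\||u^Tv|$, so (6) gives $|u^Tv|\le1/5$. Hence $B_k$ is bounded on the subsequence, since otherwise $v=u$. After a refinement, (13) holds with $(c,\theta)\in\mathcal B$, and

$$a^2=\|g\|^2\big(1-(u^Tv)^2\big)\ge\tfrac{24}{25}\|g\|^2.$$

Since $\theta<1-c$, the scalings on the subsequence are eventually negative. They must then be trace scalings, so $\theta=c$. Now (13) and (6) give $a^2=g^Ty-\|g\|^2\le\|g\|^2/5$, a contradiction. ■

## 5 Counterexamples and Comparisons

Both constructions follow a familiar plan: prescribe an orbit with an orthogonal symmetry and then interpolate a function, as in Powell [14], Mascarenhas [19] and Dai [20]. Here the orbit turns by means of steps that start almost tangent to a level set and end with a positive slope. All steps will satisfy

$$g_k^Ts_k<0,\qquad f_{k+1}\le f_k+g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge0.\tag{15}$$

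Thus (1), (2) and (3) hold for all admissible constants at once.

**Theorem 5.1** *Let $n\ge3$ and $h>0$, and let $(c,\theta)$ be interior to $\mathcal B$. Suppose that the scaling gives $\theta_k=\theta$ whenever $(h_k,c_k)=(h,c)$. It may be arbitrary otherwise. Then there are a $C^\infty$ function satisfying Assumption 2.1, with bounded level sets, and a run of CGSSML in which every iteration is regular, (15) holds, $\|s_k\|=1$ for all $k$, and $\inf_k\|g_k\|>0$.*

**Proof** It suffices to treat $n=3$, since we can add the squares of any further variables to $f$. The run will approach a polygon with three steps on each side. The first two steps end with zero slope, and the third makes the turn.

*1) The turn.* By Proposition 3.1, choose $w>0$ satisfying (10) strictly. Define $\psi\in(0,\pi/2)$ by $\cot^2\psi=w/c$. Since $w$ may vary in an interval, we can arrange that $\psi=2\pi m/N$, where $m$ is odd and $N$ is a power of two.

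Let $u,v$ be unit vectors at an angle $\phi$ near $\psi$, and let $p,q$ be near $0$. Write $v=u\cos\phi-\nu\sin\phi$ with $\nu$ a unit vector orthogonal to $u$. Put

$$A=h-p,\qquad E=\frac{A\cos\phi+q}{\sin\phi},\qquad Y=h\Big(\cot\phi+\frac{\theta A}{cE}\Big),\qquad Z=\sqrt{\frac{h^2(1-c)}{c}-Y^2},$$

$$G^+=Au+E\nu,\qquad G^-=G^+-(hu+Y\nu+Z\,u\times\nu).$$

At $\phi=\psi$ and $p=q=0$,

$$Y^2=\frac{h^2(w+\theta)^2}{cw},\qquad (G^+)^TG^-=-\frac{h^2\theta}{c},\qquad\|G^+\|^2=\frac{h^2(w+c)}{c}.$$

By the strict inequalities (10), near these values $Z>0$, the maps $G^\pm(u,v,p,q)$ are smooth, and the pair $g_k=G^-$, $g_{k+1}=G^+$ satisfies (6).

Take this pair, with $p,q>0$ and $s_k=u$. Then $p_k=p$, $y_k^Tu=h$ and $\|y_k\|^2=h^2/c$. Hence $(h_k,c_k,\theta_k)=(h,c,\theta)$. Formula (8) gives $B_k=A+E\cot\phi>A>0$ and $d_{k+1}=(E/\sin\phi)v$. Also $(G^+)^Tv=-q$. The iteration is therefore regular, with

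$$u_{k+1}=v,\qquad p_{k+1}=q,\qquad g_{k+1}^Ts_k>0.\tag{16}$$

*2) An approximate orbit.* Let $Q$ be the rotation through $\psi$ about $e_3$, followed by the reflection $e_3\mapsto-e_3$. Then $Q^N=I$. For a number $\kappa>0$, put

$$\Gamma_0=Q^{-1}G^+(e_1,Qe_1,0,0)=-\frac h{\sin\psi}e_2,\qquad\Gamma_1=\kappa e_3,\qquad\Gamma_2=G^-(e_1,Qe_1,0,0).$$

These vectors are orthogonal to $e_1$, and $Z_0=e_3^T\Gamma_2>0$. For $\lambda\in[1/3,2/3]$ and $\zeta>0$, put

$$b=\frac{\sin\psi}h\Big(\frac{\lambda\sin\psi}{1-\lambda\cos\psi}e_1-e_2\Big)+\zeta e_3,\qquad b'=\frac{\lambda Qb-b}3.$$

Then $b'\perp e_1$. The numbers $\Lambda_i=\Gamma_i^T(b+ib')$, $i=0,1,2$, will determine the function values. They are

$$\Lambda_0=1,\qquad\Lambda_1=\frac{\kappa\zeta(2-\lambda)}3,\qquad\Lambda_2=l(\lambda)+\frac{Z_0\zeta(1-2\lambda)}3,$$

where $l$ is continuous and does not depend on $\zeta$. For large $\zeta$, the intermediate value theorem gives $\lambda\in(1/3,2/3)$ with $\Lambda_2=3/4$. Choose $\kappa$ so that $\Lambda_1=7/8$. Since $\kappa=O(1/\zeta)$, we can fix $\zeta$ so large that

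$$\Lambda_0>\Lambda_1>\Lambda_2>\lambda\Lambda_0,\qquad\Gamma_1^T\Gamma_0=0,\qquad|\Gamma_2^T\Gamma_1|<\tfrac15\|\Gamma_2\|^2.\tag{17}$$

For small $|\delta|$ define the smooth curves

$$U(\delta)=\frac{e_1+\delta b'}{\|e_1+\delta b'\|},\qquad V(\delta)=3(Q-I)^{-1}e_1-3\sum_{j\ge0}Q^j\big(U(\lambda^j\delta)-e_1\big).$$

They satisfy $QV(\lambda\delta)-V(\delta)=3U(\delta)$, $U'(0)=b'$ and $V'(0)=b$. Put $X_i(\delta)=V(\delta)+iU(\delta)$ for $i=0,1,2$. Extend the vectors $\Gamma_i=\Gamma_i(0)$ by

$$\Gamma_0(\delta)=Q^{-1}G^+\big(U(\delta/\lambda),QU(\delta),0,0\big),$$

$$\Gamma_1(\delta)=\kappa\big(I-U(\delta)U(\delta)^T\big)e_3,\qquad \Gamma_2(\delta)=G^-\big(U(\delta),QU(\lambda\delta),0,0\big).$$

*3) A function for the approximate orbit.* We first check that the $3N$ points $Q^jX_i(0)$, $0\le j<N$, are distinct. They lie in the plane $e_3^\perp$, where $Q$ is a rotation of order $N$. The points $X_1(0)$ and $X_2(0)$ trisect the chord from $X_0(0)$ to $QX_0(0)$ of a circle centered at the origin. So the only possible coincidence is $X_2(0)=Q^jX_1(0)$.

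This would give $\tan(\psi/2)=3\tan(\psi'/2)$ for a multiple $\psi'\in(0,\psi)$ of $2\pi/N$. For the $N$th roots of unity $z,z'$ with arguments $\psi,\psi'$, the equation becomes

$$(z-1)(z'+1)=3(z+1)(z'-1).$$

Every $N$th root of unity $z''\ne1$ has a power equal to $-1$, so $1-z''$ divides $2$ in the ring of algebraic integers. The left side therefore divides $4$. Then $3$ would divide $4$, which is false.

Since $\Lambda_i\ne0$, we have $X_i'(0)\ne0$. Near $X_i(0)$ choose a smooth function $t(x)$ with $t(X_i(\delta))=\delta$, and put

$$\bar f(x)=\int_0^{t(x)}\Gamma_i(\delta)^TX_i'(\delta)\,d\delta+\Gamma_i(t(x))^T\big(x-X_i(t(x))\big).$$

Transport these local definitions by the powers of $Q$. Use cutoff functions to extend them to a smooth $\bar f$ that equals $\|x\|^2$ outside a compact set. Differentiation shows that, for all $j\ge0$ and small $\delta$,

$$\nabla\bar f(Q^jX_i(\delta))=Q^j\Gamma_i(\delta),\qquad\bar f(Q^jX_i(\delta))=\Lambda_i\delta+O(\delta^2).\tag{18}$$

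*4) The exact directions and gradients.* Let $\delta_0>0$ be small, $\delta_j=\lambda^j\delta_0$ and $q_j=\exp(-1/\delta_j)$. The constants in the $O(\cdot)$ terms below do not depend on $j$ or $\delta_0$. We construct the data so that $u_{3j}=Q^jU(\delta_j)$ and $p_{3j}=q_j$, starting from $g_0=-q_0U(\delta_0)$.

Suppose that we have reached $k=3j$. The algorithm is invariant under orthogonal maps, so we describe the next three steps after multiplying all vectors by $Q^{-j}$. Then $u_k=U(\delta_j)$. The gradient $g_k$ is within $O(\delta_0)$ of $0$ if $j=0$, and inductively within $O(\delta_0)$ of $\Gamma_0$ if $j\ge1$.

Set $g_{k+1}=\Gamma_1(\delta_j)$. By (17), Proposition 2.1(b) applies. It gives $u_{k+1}-u_k=O(q_j)$ and $0<p_{k+1}=O(q_j)$.

Next let $D=\{g:g\perp u_{k+1},\ \|g-\Gamma_2\|\le r\}$. Fix $r>0$ small enough that, by (17), every choice $g_{k+2}=g\in D$ is nonzero and satisfies (6) when $\delta_0$ is small. Proposition 2.1(b) gives the next unit direction $u(g)$ and the number $p(g)=-g^Tu(g)$. Both are continuous in $g$, with $u(g)-u_k=O(q_j)$ and $0<p(g)=O(q_j)$. The map

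$$g\mapsto(I-u_{k+1}u_{k+1}^T)\,G^-\big(u(g),QU(\delta_{j+1}),p(g),q_{j+1}\big)$$

takes values within $O(\delta_0)$ of $\Gamma_2$, so it sends the nonempty disc $D$ into itself. Let $g_{k+2}$ be a fixed point, given by Brouwer's theorem.

At this point $G^--g_{k+2}$ is a multiple of $u_{k+1}$. It is also orthogonal to $u_{k+2}$, because both $G^-$ and $g_{k+2}$ have inner product $-p_{k+2}$ with $u_{k+2}$. As $u_{k+1}^Tu_{k+2}>0$, we conclude that $g_{k+2}=G^-$. Set $g_{k+3}=G^+$ with the same arguments. By (16), $u_{k+3}=QU(\delta_{j+1})$ and $p_{k+3}=q_{j+1}$. The smoothness of $G^\pm$ gives

$$g_{k+2}=\Gamma_2(\delta_j)+O(q_j),\qquad g_{k+3}=Q\Gamma_0(\delta_{j+1})+O(q_j).\tag{19}$$

This closes the induction.

*5) The exact function.* Return to the original coordinates, and write $k=3j+i$ with $i\in\{0,1,2\}$. Define

$$x_0=V(\delta_0)-\sum_{k\ge0}\big(u_k-Q^jU(\delta_j)\big),\qquad x_{k+1}=x_k+u_k.$$

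Since $q_{j+1}\le q_j/2$ for small $\delta_0$,

$$x_k=Q^jX_i(\delta_j)+O(q_j)=Q^j\big(X_i(0)+\delta_jX_i'(0)\big)+O(\delta_j^2).$$

Hence, for a small constant $r_0>0$, the balls with centers $x_k$ and radii $r_0\delta_j$ are pairwise disjoint. Let $\chi$ be smooth, supported in the open unit ball and equal to $1$ near $0$. Put

$$f(x)=\bar f(x)+\sum_{k\ge0}\chi\Big(\frac{x-x_k}{r_0\delta_j}\Big)\big(g_k-\nabla\bar f(x_k)\big)^T(x-x_k).$$

By (18) and (19), $g_k-\nabla\bar f(x_k)=O(q_{j-1})$ for $j\ge1$. This decays faster than every power of $\delta_j$, so the series converges uniformly with all its derivatives. Thus $f$ is $C^\infty$ and equals $\|x\|^2$ outside a compact set. Moreover,

$$\nabla f(x_k)=g_k,\qquad f(x_k)=\Lambda_i\delta_j+O(\delta_j^2).$$

By (17), $f_k-f_{k+1}$ is at least a fixed positive multiple of $\delta_j$, whereas $-g_k^Ts_k=p_k=O(q_j)$. So (15) holds for small $\delta_0$. Finally, $g_0\ne0$, and every later gradient has norm close to one of the positive numbers $\|\Gamma_i\|$. ■

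Call a rule *globally convergent* if $\liminf\|g_k\|=0$ for every function satisfying Assumption 2.1 and every run of CGSSML with bounded iterates.

**Corollary 5.1** *Let $n\ge3$. The following statements hold for the standard and for the improved Wolfe line search, with any admissible constants.*

*(a) The rule $\theta_k\equiv\theta$ is globally convergent if and only if $\theta\ge5/36$ or $\theta\le-5/16$.*

*(b) The rules $\tau^{DE}$ and $\tau^{BN}$ are globally convergent. The rules $\tau^{TR}$ and $\tau^{FI}$ are not.*

*(c) No constant $t_k\equiv t$ in (4) is globally convergent. Neither are the choices $t_k=\|y_k\|/\|s_k\|$ and $t_k=h_k+\|y_k\|/\|s_k\|$ of [21].*

**Proof** The positive statements follow from Corollary 4.1. For the others, apply Theorem 5.1 with $h=1$. Any $\theta\in(-5/16,5/36)$ gives an interior point of $\mathcal B$ for small $c$. For (b), take $c=1/10$ and use (14). Here $\tau^{TR}=-8$ and $(-8)^{1-n}\le1$, so $\tau^{FI}=\tau^{TR}$. In (c), $\theta$ equals $tc$, $\sqrt c$ or $c+\sqrt c$, and each of these tends to $0$ with $c$. ■

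For Andrei's two rules, failure needs neither a nonanalytic function nor a varying stepsize.

**Theorem 5.2** *There are a polynomial $f$ in three variables, with bounded level sets, and a starting point with the following property. With $\tau^{TR}$ and $\alpha_k=1$ for all $k$, every iteration of CGSSML is regular, (15) holds, and the iterates approach a cycle of 24 nonstationary points. For all large $K$, the same is true for $Kf$ with $\tau^{FI}$ and $\alpha_k=1/K$.*

**Proof** With unit steps and the trace rule, a regular iteration is

$$s_{k+1}=-g_{k+1}+\Phi(g_k,g_{k+1},s_k)s_k,\qquad\Phi(g^-,g,s)=\frac{g^T(g-g^-)}{s^T(g-g^-)}-\frac{g^Ts}{\|s\|^2}.\tag{20}$$

Given points $x_k$ and numbers $\beta_k$, define

$$g_{k+1}=\beta_ks_k-s_{k+1},\qquad r_k=\Phi(g_k,g_{k+1},s_k)-\beta_k.\tag{21}$$

These data satisfy (20) exactly when $r_k=0$.

*1) The cycle.* Now let $Q$ be the rotation through $\pi/12$ about $e_3$, followed by $e_3\mapsto-e_3$, and let $C=\cos(\pi/12)$. For $0<\omega<C$ put

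$$s=\frac{(\sqrt{1+\omega},\,0,\,\sqrt{C-\omega})^T}{\sqrt{1+C}},\qquad v=(Q-I)^{-1}s.$$

Then $\|s\|=1$, $s^TQs=\omega$ and $s^TQ^2s=1-2(1+\omega)(1-C)$. For $x_k=Q^kv$ and $\beta_k=\beta>0$, (21) gives

$$g_k^Ts_k=\beta\omega-1,\qquad r_k=1+\omega-\beta-\frac{2\beta(1+\omega)(1-C)}{(1+\beta)(1-\omega)}.$$

On the curve $\beta=1/\omega$ this reduces to

$$g_k^Ts_k=0,\qquad r_k=\frac{2C-\omega^2-1/\omega}{1-\omega}.$$

On $[0.9,0.95]$ the function $\omega^2+1/\omega$ has positive derivative and runs from $1.921\ldots$ to $1.955\ldots$, while $2C=1.931\ldots$. So $r_k$ has a simple zero there. Fix this $\omega$, put $A=1/\omega-\omega$, and write $g^*$ for the resulting $g_0$. On this cycle of 24 distinct points,

$$g_{k+1}^Ts_k=y_k^Ts_k=A\in(0,\beta),\qquad\|g_k\|^2=A/\omega,\qquad g_{k+1}^Tg_k=-A^2.\tag{22}$$

Since $A\omega=1-\omega^2<1/5$, inequality (6) is strict. The truncation is strictly inactive, and $c_k=A\omega/(2+2A\omega)<1/12$.

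*2) A decaying perturbation.* For $\lambda$ near $1$ and $(b,\beta')\in\mathbb R^3\times\mathbb R$, insert

$$x_k(\delta)=Q^k(v+\delta\lambda^kb),\qquad\beta_k(\delta)=1/\omega+\delta\lambda^k\beta',\qquad k\in\mathbb Z,$$

in (21). Consider three linear functionals of $(b,\beta')$, with derivatives taken at $\delta=0$:

$$\ell_1=\frac{dr_0}{d\delta},\qquad\ell_2=\frac{d(g_0^Ts_0)}{d\delta},\qquad\ell_3=(g^*)^Tb.$$

They depend continuously on $\lambda$. At $\lambda=1$ they are linearly independent, as three variations show.

- Varying $\beta$ alone gives $\ell_2\ne0$.
- Varying $\omega$ along $\beta=1/\omega$ gives $\ell_2=0$ and $\ell_1\ne0$, because the zero is simple.
- Rotating $v$ about $e_3$ gives $\ell_1=\ell_2=0$ and $\ell_3=(1/\omega-1)(v_1^2+v_2^2)\sin(\pi/12)\ne0$.

We can therefore fix $\lambda<1$ near $1$, and $(b,\beta')$, such that

$$\ell_1=0,\qquad\ell_2=-(1-\lambda)/2,\qquad\ell_3=1.\tag{23}$$

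Since $b\ne0$, there is a symmetric matrix $H$ with $Hb=dg_0/d\delta$. Call a polynomial $f$ *adapted* if, for all $k$,

$$f(Q^kv)=0,\qquad\nabla f(Q^kv)=Q^kg^*,\qquad\nabla^2f(Q^kv)=Q^kHQ^{-k}.$$

*3) An orbit tending to the cycle.* Let $f$ be adapted, and let $g_k=\nabla f(x_k)$. In the variables $z_k=(Q^{-k}x_k-v,\ Q^{-k-1}x_{k+1}-v)$, recursion (20) becomes

$$z_{k+1}=Mz_k+R_k(z_k),\qquad R_k(z)=O(\|z\|^2),\quad DR_k(z)=O(\|z\|).$$

The matrix $M$ is the same for all $k$ and all adapted $f$. By $\ell_1=0$ and the choice of $H$, the points $x_k(\delta)$ solve (20) to first order in $\delta$. Hence $\hat z=(b,\lambda b)$ satisfies $M\hat z=\lambda\hat z$.

We now use the classical Lyapunov-Perron method. Choose $\mu\in(\lambda^2,\lambda)$ that is not the modulus of an eigenvalue of $M$. Give sequences the norm $\sup_{k\ge0}\mu^{-k}\|\zeta_k\|$. The operator $\zeta\mapsto(\zeta_{k+1}-M\zeta_k)$ has the bounded right inverse

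$$(Sa)_k=\sum_{0\le j<k}M^{k-1-j}P_<a_j-\sum_{j\ge k}M^{k-1-j}P_>a_j.$$

Here $P_<$ and $P_>$ are the spectral projections for moduli below and above $\mu$, and negative powers of $M$ are taken on the range of $P_>$.

On the ball of radius $\delta^{3/2}$, the map $\zeta\mapsto S\big(R_k(\delta\lambda^k\hat z+\zeta_k)\big)$ has values of norm $O(\delta^2)$ and Lipschitz constant $O(\delta)$. For small $\delta>0$ it is therefore a contraction of this ball. Its fixed point gives a solution of (20) with $z_k=\delta\lambda^k(\hat z+O(\delta^{1/2}))$ for $k\ge0$. By (23),

$$f_k=\delta\lambda^k\big(1+O(\delta^{1/2})\big),\qquad g_k^Ts_k=-\delta\lambda^k\Big(\frac{1-\lambda}2+O(\delta^{1/2})\Big).$$

Together with (22), this proves (15) and regularity for all $k\ge0$ when $\delta$ is small. These estimates are uniform over any compact family of adapted polynomials of bounded degree. On such a family the fixed point depends continuously on $f$.

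*4) A steepest descent start.* We prepend two points $x_{-2}$ and $x_{-1}$. Let $\xi=(x_0,s_0,g_0)$ range over a small closed ball $W$ centered at $\xi^*=(v,s,g^*)$. Put

$$B=\|s_0+g_0\|,\qquad u=(s_0+g_0)/B,\qquad y^*=g^*-Q^{-1}g^*.$$

Let $y$ be $1+\epsilon$ times the projection of $y^*$ onto the plane orthogonal to $g_0-(B+g_0^Tu)u$, where $\epsilon>0$ is small. Define

$$g_{-1}=g_0-y,\qquad s_{-1}=\frac{\|g_{-1}\|^2}{-g_{-1}^Tu}\,u,\qquad s_{-2}=-g_{-2}=\frac{\|g_{-1}\|^2(s_{-1}+g_{-1})}{\|s_{-1}+g_{-1}\|^2},$$

and put $x_{-1}=x_0-s_{-1}$ and $x_{-2}=x_{-1}-s_{-2}$.

At $\xi^*$, (22) gives $y=(1+\epsilon)y^*$, so $-g_{-1}^Tu=\epsilon A>0$. For small $\epsilon$, the pair $g_{-1},g_0$ satisfies (6) strictly, $0<g_0^Tu<B$, and $c_{-1}<1/12$. Also, $\|s_{-1}\|$ has order $1/\epsilon$ and $\|s_{-2}\|$ has order $\epsilon$. The two new points are therefore distinct and off the cycle. Fix such an $\epsilon$, and shrink $W$ so that these properties hold throughout $W$.

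The choice of $y$ gives $\Phi(g_{-1},g_0,s_{-1})s_{-1}=Bu$, which is (20) for $k=-1$. The choice of $s_{-1}$ gives $g_{-1}^Ts_{-1}=-\|g_{-1}\|^2$, and hence $g_{-1}\perp s_{-2}$. Therefore

$$\Phi(g_{-2},g_{-1},s_{-2})s_{-2}=\frac{\|g_{-1}\|^2}{\|s_{-2}\|^2}s_{-2}=s_{-1}+g_{-1},$$

which is (20) for $k=-2$. Condition (6) holds at this step because $g_{-1}^Tg_{-2}=0$.

*5) The polynomial.* Let $P_1,\dots,P_{26}$ be the points of the cycle together with $x_{-1}$ and $x_{-2}$. At the two new points prescribe the gradients above, zero Hessians, and the values

$$f_{-1}=1+\|g_{-1}\|^2,\qquad f_{-2}=f_{-1}+\|g_{-2}\|^2.$$

There are unique quadratic polynomials $\pi_i$ for which

$$f_\xi(x)=\sum_{i=1}^{26}\pi_i(x)\prod_{j\ne i}\|x-P_j\|^4+\prod_{j=1}^{26}\|x-P_j\|^4$$

is adapted and has these data. Indeed, only the $i$th summand affects the derivatives of order at most two at $P_i$. The polynomial $f_\xi$ depends continuously on $\xi$. Its leading form is $\|x\|^{104}$, so its level sets are bounded.

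Apply part 3 to the compact family $\{f_\xi:\xi\in W\}$. Map $\xi$ to the initial data $(x_0,s_0,\nabla f_\xi(x_0))$ of the orbit obtained there. This map is continuous and takes values within $O(\delta)$ of $\xi^*$. For small $\delta$, Brouwer's theorem gives a fixed point. For the corresponding polynomial, the run started at $x_{-2}$ joins that orbit. Its first two iterations are regular. They satisfy (15) by the prescribed values and $f_0\le1$.

Finally, replace $f$ by $Kf$ and $\alpha_k$ by $1/K$. With the trace rule, the iterates and the $c_k$ are unchanged, while each $h_k$ is multiplied by $K$. The first step ends with zero slope, so its scaling is irrelevant. At all later steps $c_k<1/3$ and, for large $K$, $h_k\ge1$. Then $|\tau^{TR}|\ge h_k\ge1$, the determinant is at most $1$, and $\tau^{FI}=\tau^{TR}$. ■

We add three remarks.

1) Corollary 5.1(b) disproves the trace case of [7, Theorem 4.2]. The proof there relies on sufficient descent, derived from the positive definiteness of the memoryless BFGS matrix. But $\tau^{TR}<0$ when $c<1/2$. Our statements about $\tau^{FI}$ concern formula (41) of [7] as printed. The Fortran program appended to that report switches differently.

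2) The steps of Theorem 5.2 for the trace rule are returned by any standard or improved Wolfe search that first tries $\alpha=1$ and keeps an acceptable trial. After the first step, those of Theorem 5.1 are returned by any such search that first tries $\alpha_{k-1}\|d_{k-1}\|/\|d_k\|$, the initial guess used in [22]. We make no claim about the interpolation procedure of CG-DESCENT, and the examples do not contradict the numerical results of [7].

3) Replacing $\theta_k$ by $\max\{\theta_k,5/36\}$ repairs every rule. Theorem 3.1 then gives descent without step 6, and Corollary 4.1(c) gives global convergence. For the trace rule and $n\ge3$, no smaller constant works, by Theorem 5.1 with small $c$.

## 6 Conclusions

For CGSSML with a restart at non-descent directions, Assumption 2.1, bounded iterates and $n\ge3$, the global convergence of a continuous scaling rule under the standard or improved Wolfe line search is governed by an explicit band. Rules that avoid the band converge, and rules that enter its interior can fail. For a constant Hager-Zhang parameter, the failing values are exactly those in $(-5/16,5/36)$.

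Andrei's convergence theorem therefore extends to every positive scaling, with no upper bound, and to a range of negative ones. It does not hold for the trace rule or the switching rule. For these two rules, three is the smallest dimension $n\ge2$ in which failure occurs, and it occurs there for a polynomial with a constant stepsize.

We have not settled rules that meet the boundary of the band without entering its interior. We have also not determined the exact forbidden set in two variables.
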